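# A Square-Root Threshold for Independent Lazy Dynamics in Symmetric Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-strategy coordination games on networks with $n$ nodes, in which every player better-responds at each step independently with the same fixed probability $p\le 1/2$. For the symmetric game, Penna and Viennot proved an $O(n^2/p)$ bound on the expected convergence time when $p$ is a constant factor below the inverse of the maximum degree. On dense networks this requires $p=O(1/n)$. We prove the same bound on every network up to $p=n^{-1/2-o(1)}$. The exponent is optimal: for $p=n^{-c}$ with $0<c<1/2$, the worst-case expected time is $\exp(n^{1-2c+o(1)})$. The upper bound extends to coordination games with polynomially bounded integer potentials. For arbitrary coordination payoffs it holds up to $p=n^{-2/3}$.

## 1 Introduction

Players on a network often gain by acting like their neighbors. In the *symmetric coordination game*, each node is black or white and earns one unit for every neighbor of its own color. If players improve one at a time, they reach an equilibrium. If they all move together, they may oscillate forever. The *independent* dynamics lie in between: at each step, every player is active with probability $p$. How large can $p$ be before convergence becomes slow?

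Penna and Viennot [12] studied this question on networks with $n$ nodes and maximum degree $\Delta$. Their main theorem gives expected time $O(m_0/(p\varepsilon))$ for $p<(1-\varepsilon)/\Delta$, where $m_0\le n^2$ counts the initially conflicting edges. They also proved a lower bound $\exp(\Omega(n^{1-3c}))$ for $p=n^{-c}$ with $c<1/3$. They asked what happens for $p\in[1/n,1/n^{1/3}]$, and whether $p=\Delta^{-c}$ can be slow for every $c<1$. We answer both questions.

### 1.1 Our Contribution

Throughout, $p\in(0,1/2]$ is the same for all players and all steps.

Our main result (Theorem 2) bounds the expected convergence time of the symmetric game on every network. For $p\ge 1/n$ the bound is
$$O(n^2/p)\cdot\exp\big(p^2n^{1+o(1)}\big).$$
On dense networks, this raises the admissible probability from about $1/n$ to $n^{-1/2-o(1)}$. It also lowers the guaranteed time at a fixed probability from $O(n^3)$ to $n^{5/2+o(1)}$.

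We then construct networks that need time $\exp(\Omega(\min\{p\Delta,p^2n\}))$ whenever this minimum exceeds a large multiple of $\log n$ (Theorem 3). Together with [12], these results place the threshold at $1/\min\{\Delta,\sqrt n\}$, up to a factor $n^{o(1)}$. Theorem 4 extends the upper bound to weighted and asymmetric two-strategy coordination games, with a weaker range of $p$ when the payoffs are unrestricted.

The upper bound does not use the potential. If all opportunities to turn black arrive one step earlier, the number of black nodes gains an amount that accounts for all future moves to black. We imitate this time shift by a small perturbation spread over many steps. Lasting activity would then force a bounded martingale to have too much variance. To keep the perturbation small, we must predict when each node will prefer black, and for this we prove a maximal inequality (Lemma 2).

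### 1.2 Related Work

The closest work is [12], and we know of no later improvement of its range of $p$ on arbitrary networks. Its upper bounds remain better on sparse networks, and they also cover varying probabilities and all local interaction potential games. That paper also gives faster adaptive dynamics, in which players learn which neighbors are unstable. Hoefer and Suri [6] prove polynomial convergence of a concurrent protocol for symmetric $2\times2$ games on networks. For $p=1$, the dynamics end in a cycle of length at most two [4].

Monotone rules have also been studied under sequential updates. Aracena et al. [2] give a schedule of length $O(n^3)$ that brings every monotone Boolean network to a fixed point. Mossel [9] determines consensus times when one agent at a time applies a monotone rule to a random sample of the population.

Several of our tools have classical origins. Monotone couplings are standard [8], and adding a few independent random elements is known as sprinkling [1]. Mountford [10] and Ramírez and Varadhan [13] compare a particle system with a time shift of itself through a small change of rates. Lemma 6 is a pathwise variant of Harris's inequality [5], in the spirit of Holley's coupling [7]. Lemma 2 is related to the maximal inequality of Newman and Wright [11] for associated variables, but concerns quantiles instead of variances.

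## 2 Model (Monotone and Threshold Rules)

**Rules.** We identify a configuration with its set $x\subseteq V$ of black nodes. An active player switches exactly when this strictly improves her payoff. Let $F(x)$ be the set of nodes that would be black after being activated at $x$. The equilibria are the fixed points of $F$.

The rule $F$ is *monotone* if $x\subseteq y$ implies $F(x)\subseteq F(y)$. It is a *threshold rule of weight* $W\ge1$ if
$$u\in F(x)\iff h_u(x):=\sum_{v\in x}w_{uv}-\theta_u\ge0,$$
for integers $w_{uv}\ge0$ with $\sum_v w_{uv}\le W$. We may assume $\theta_u\in\{0,\dots,W+1\}$.

**Symmetric Coordination Game.** Let $A_u(x)$ be the number of black neighbors of $u$ minus the number of white ones. Then
$$u\in F(x)\iff 2A_u(x)+\mathbf 1[u\in x]-1\ge0. \tag{1}$$
This is a threshold rule of weight $4\Delta+1$.

**Independent Dynamics.** Let $\alpha_t,\beta_t$ $(t\ge0)$ be independent random sets, each containing every node independently with probability $p$. A node in $\alpha_t$ has an *up-ring* at step $t$, and a node in $\beta_t$ has a *down-ring*. White nodes are activated by up-rings and black nodes by down-rings, so
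$$X_{t+1}=\big(F(X_t)\cap(X_t\cup\alpha_t)\big)\cup(X_t\setminus\beta_t). \tag{2}$$
For monotone $F$, the right side increases with $X_t$ and $\alpha_t$, and decreases with $\beta_t$. Let $\mathcal F_t$ be generated by the rings of the steps before $t$. We call $t$ an *on-time* of $u$ if $u\in F(X_t)$.

**Generic upper bound.** The next definition describes how to spread extra up-rings over earlier on-times, so that they can replace an up-ring at step $t$.

**Definition 1 (plan).** Fix a node $u$ and a starting configuration. A *plan of length $L$* is a family of $\mathcal F_s$-measurable numbers $\epsilon_{s,t}\ge0$, for $0\le s<t<L$, that vanish unless $s$ is an on-time. Time $t$ is *covered* if $\sum_{s<t}\epsilon_{s,t}\ge1$. The *cost at $t$* is
$$\sum_{s<t}\epsilon_{s,t}^2+\mathbf 1[t\text{ is an uncovered on-time}].$$
The *cost* of the plan is the expected sum of these quantities over $0\le t<L$.

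**Theorem 1.** *Let $F$ be monotone and $L\le1/p$. Suppose that every node has, from every starting configuration, a plan of length $L$ and cost at most $\kappa$. Then the expected convergence time from every configuration is*
$$O\big(n^2p^{-1}\exp(32pn\kappa/L)\big).$$

The proof is in Appendix A.1. A simple plan already gives a useful bound.

**Corollary 1.** *For every monotone rule, the expected convergence time is $O(n^2/p)\cdot\exp(O(p^{3/2}n))$.*

*Proof.* Let $L=\lfloor1/p\rfloor$ and $k=\lceil\sqrt L\rceil$. At each of the first $k$ on-times $s$, set $\epsilon_{s,t}=1/k$ for all $t>s$. The cost is at most $L/k+k=O(\sqrt L)$. ∎

## 3 Symmetric Coordination on Arbitrary Networks

For a threshold rule of weight $W$, put
$$\ell=\log_2(4W/p)\ge3,\qquad \Lambda(W,p)=\ell^{C}\exp\Big(C\sqrt{\ln(1/p)\ln\ell}\Big),$$
where $C$ is a sufficiently large absolute constant.

**Theorem 2.** *For the symmetric coordination game on any network with $n$ nodes and maximum degree $\Delta$, and any $p\in(0,1/2]$, the expected convergence time from every configuration is*
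$$O\Big(\frac{n^2}{p}\exp\big(\Lambda(4\Delta+1,p)\,p^2n\big)\Big).$$

Using Theorem 2 for $p\ge1/n$ and Corollary 1 for smaller $p$ gives the following.

**Corollary 2.** *There is $p_0=n^{-1/2}\exp(-O(\sqrt{\log n\log\log n}))$ such that, for all $p\le p_0$, the symmetric game converges in expected time $O(n^2/p)$ on every network.*

From now on, let
$$\delta=\ell^{-c_0},\qquad L=\lceil\delta/p\rceil,$$
where $c_0$ is a large absolute constant fixed in Appendix A.2. Then $\delta/p\le L\le1/p$ and $p(L-1)\le\delta$. Since $pn/L\le p^2n/\delta$, Theorem 2 follows from Theorem 1 and the next lemma.

**Lemma 1.** *For a threshold rule of weight $W$, every node has, from every configuration, a plan of length $L$ and cost at most $\ell^{O(1)}\exp\big(O(\sqrt{\ln(1/p)\ln\ell})\big)$.*

The key fact is that times which are individually unlikely to be on-times can be discarded all together, even though $L$ may be far larger than $1/\delta$. It is proved in Appendix A.2.

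**Lemma 2 (maximal inequality).** *Fix a threshold rule of weight $W$, a node, a starting configuration, and $R\subseteq\{0,\dots,L-1\}$. If each $t\in R$ is an on-time with probability at most $\delta$, then $R$ contains an on-time with probability at most $1/2$.*

*Proof (of Lemma 1).* We first predict on-times in batches, and then turn the predictions into a plan.

*Prediction.* Start at any stopping time before $L$, and fix an integer $a\ge1$. Let $\tau$ be the $a$-th on-time from the start, or $L-1$ if there are fewer than $a$ before $L$. We proceed in rounds.

In a round starting at time $s\le\tau$, let $e$ be the least time with $\Pr[\tau\le e\mid\mathcal F_s]\ge\delta/2$. The *batch* of the round is
$$I=\{t\in[s,e]:\Pr[t\text{ is an on-time}\mid\mathcal F_s]>\delta\}.$$
By the minimality of $e$, each $t\in I$ is an on-time no later than $\tau$ with conditional probability at least $\delta/2$. There are at most $a$ such on-times, so $|I|\le2a/\delta$.

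A *surprise* is an on-time in $[s,\min\{e,\tau\}]\setminus I$. Time $s$ itself is never a surprise. The round ends in one of three ways.

1. There is a surprise. The next round starts at the first one.
2. There is no surprise and $\tau>e$. The next round starts at $e+1$.
3. There is no surprise and $\tau\le e$. We stop.

Thus every on-time from the start up to $\tau$ lies in the batch of the latest round started at or before it.

To count rounds, let $\pi_s$ be the law of $\tau$ given $\mathcal F_s$. Let $s'$ be the start of the next round, or $\tau+1$ in case 3. The entropy $H$ and the relative entropy $\mathrm{KL}$ satisfy
$$H(\pi_s)-E[H(\pi_{s'})\mid\mathcal F_s]=E[\mathrm{KL}(\pi_{s'}\|\pi_s)\mid\mathcal F_s].$$
In case 2, $\pi_{s'}$ is supported on a set of $\pi_s$-measure at most $1-\delta/2$, so the relative entropy is at least $\delta/2$. The initial entropy is at most $\ln L\le\ell$. Hence case 2 occurs at most $2\ell/\delta$ times in expectation, while case 3 occurs once. By Lemma 2, case 1 has conditional probability at most $1/2$ in each round. The expected number of rounds is therefore at most $\Gamma:=6\ell/\delta$.

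*The plan.* Fix an integer $b\ge2$. We define a procedure $\mathcal P_j$ that handles the first $b^j$ on-times from its start. Procedure $\mathcal P_0$ does nothing and pays at most $1$ for an uncovered on-time.

For $j\ge1$, procedure $\mathcal P_j$ runs the prediction with $a=b^j$. At the start of each round, it launches $\mathcal P_{j-1}$. At each of the first $b^{j-1}$ on-times $s$ from the start of the round, it also requests $\epsilon_{s,t}=b^{1-j}$ for all $t>s$ in the batch. When several requests concern the same pair $(s,t)$, we take the largest. Its square is at most the sum of their squares.

Every on-time handled by $\mathcal P_j$ is either covered by these requests or handled by a copy of $\mathcal P_{j-1}$. The requests of one round cost at most $|I|\,b^{1-j}\le2b/\delta$. The worst-case expected costs thus satisfy $\kappa_0\le1$ and
$$\kappa_j\le\Gamma(2b/\delta+\kappa_{j-1}).$$
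By induction, $\kappa_j\le(2\Gamma)^j\cdot2b/\delta$.

Take $j=\lceil\sqrt{\ln(1/p)/\ln\ell}\,\rceil$ and $b=\lceil p^{-1/j}\rceil$. Then $b^j\ge L$, so $\mathcal P_j$ handles all on-times. Since $\Gamma$ and $1/\delta$ are $\ell^{O(1)}$, its cost is as claimed. ∎

## 4 An Exponential Lower Bound above the Threshold

**Theorem 3.** *There is an absolute constant $C'$ with the following property. Let $n\ge2$ and $p\le1/2$, and suppose that $\mu:=\min\{p\Delta,p^2n\}\ge C'\ln n$. Then there are a network with $n$ nodes and maximum degree at most $\Delta$, and a starting configuration, for which the symmetric game has expected convergence time $e^{\Omega(\mu)}$.*

**Proof Idea.** As in [12], we keep the dynamics near a periodic orbit of their mean. Their orbit has period two. Ours consists of a black wave and a white wave that travel together around a ring. Each wave advances itself and is switched off from behind by the other.

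*Proof.* Set
$$k=\lceil2/p\rceil+1\le 3/p,\qquad b=\lfloor\min\{\Delta/8,\,pn/72\}\rfloor,$$
$$\rho=\frac{p}{1-(1-p)^k}\in[p,1],\qquad z=\lfloor b\rho/4\rfloor.$$
For large $C'$ we have $bp=\Omega(\mu)$ and $z\ge b\rho/8$.

*The network.* For $i\in\mathbb Z_k$ and $j\in\{1,2,3\}$, take blocks $A_{ij}$ and $B_{ij}$ of $b$ nodes each. Completely join $A_{ij}$ to $A_{i+1,j}$, $B_{ij}$ to $B_{i+1,j}$, and $A_{ij}$ to $B_{ij'}$ for every $j'$.

Give each block a private clique of $3b$ nodes, and join $b+2z$ of them to the whole block. These cliques start white for $A$-blocks and black for $B$-blocks. They never change, since each of their nodes has $3b-1$ neighbors inside the clique and at most $b$ outside. All degrees are at most $8b\le\Delta$. We have used $24kb\le n$ nodes, and we leave the remaining nodes isolated.

For the block $A_{ij}$, let $N$ be the number of black nodes in its two neighboring $A$-blocks minus the number of white nodes in its three neighboring $B$-blocks. Each node of $A_{ij}$ has $3b+N$ black neighbors out of $6b+2z$. It therefore prefers black if $N>z$ and white if $N<z$. The same holds for $B$-blocks with the colors exchanged.

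*An ideal process.* Let an active node of $A_{ij}$ turn black at steps $t\equiv i\pmod k$, and white at all other steps. Put $f(r)=(1-p)^{(r-1)\bmod k}$, and let each node of $A_{ij}$ start black independently with probability $\rho f(-i)$. Treat the $B$-blocks in the same way with the colors exchanged.

In this process the nodes are independent. Since $p+\rho(1-p)^k=\rho$, a node of $A_{ij}$ is black at time $t$ with probability $\rho f(t-i)$. With $r=t-i$,
$$E[N]=b\rho\,\big(f(r-1)+f(r+1)-3f(r)\big).$$
If $r\equiv0$, then $f(r+1)=1$ and $f(r)\le e^{-2}$, so $E[N]\ge b\rho/2$. Otherwise $f(r+1)\le f(r)$ and $f(r-1)\le2f(r)$, so $E[N]\le0$.

The variance of $N$ is at most $5b\rho$, and Bernstein's inequality gives
$$\Pr\big[|N-E[N]|\ge b\rho/8\big]\le2e^{-bp/700}.$$
Call a time *good* if no block has such a deviation. At a good time, every block strictly prefers the color prescribed by the ideal process.

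With probability at least $1/2$, the first $\lfloor e^{bp/700}/(24k)\rfloor$ times are all good. During that period, the true dynamics with the same start and activations coincide with the ideal process. Some block changes its preferred color between any two consecutive good times, so the dynamics have not converged at the first of them.

As $k\le3\sqrt n$, the period has length $e^{\Omega(\mu)}$ for large $C'$. Averaging over the random start gives a deterministic starting configuration. ∎

Taking $n=\Delta^2$ and $p=\Delta^{-c}$ gives time $\exp(\Omega(\Delta^{1-c}))$ for every fixed $0<c<1$. Combining Theorems 2 and 3 with the upper bound of [12] gives the following picture.

**Corollary 3.** *Fix $c>0$, let $p=n^{-c}$, and consider the worst-case expected convergence time of the symmetric game.*

1. *Over all networks, it is $O(n^{2+c})$ if $c>1/2$, and $\exp(n^{1-2c+o(1)})$ if $c<1/2$.*
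2. *Over networks of maximum degree at most $n^d$, for fixed $d\in(0,1]$, it is polynomial if $c>\min\{d,1/2\}$, and at least $\exp(n^{\Omega(1)})$ if $c<\min\{d,1/2\}$.*

## 5 General Two-Strategy Coordination Games

Write $0$ for white and $1$ for black. Let each edge $uv$ carry its own potential game, with a potential $P_{uv}\ge0$ that improving moves decrease. We call the network game a *coordination game* if every edge satisfies
$$J_{uv}:=P_{uv}(0,1)+P_{uv}(1,0)-P_{uv}(0,0)-P_{uv}(1,1)\ge0.$$
Following [12], let $\Delta_P=\max_u\sum_v\max P_{uv}$. Their bound for these games assumes integer potentials and $p=O(1/\Delta_P)$.

**Theorem 4.** *In a two-strategy coordination game with integer potentials and $p\le1/2$, the expected convergence time is*
$$O(n^2/p)\cdot\exp\big(\Lambda(4\Delta_P+1,p)\,p^2n\big).$$
*For arbitrary real potentials, it is $O(n^2/p)\cdot\exp(O(p^{3/2}n))$.*

*Proof.* The advantage $A_u(x)$ of black over white is a constant plus $\sum_{v\in x}J_{uv}$. Hence $F$ is monotone and Corollary 1 applies. For integer potentials, (1) holds with this $A_u$. Since $J_{uv}\le2\max P_{uv}$, it defines a threshold rule of weight $4\Delta_P+1$. Now apply Lemma 1 and Theorem 1. ∎

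In particular, Corollary 2 extends to all coordination games with integer potentials and $\Delta_P=n^{O(1)}$. A private preference for one color changes only the threshold $\theta_u$, so Theorem 2 also holds for the unweighted finite opinion games of [3].

## 6 Conclusion

For symmetric coordination, the maximum degree determines how lazy the players must be only until it reaches about $\sqrt n$. Beyond that point, probability $n^{-1/2-o(1)}$ suffices on every network, and the exponent $1/2$ cannot be improved.

It remains open whether $\Lambda$ can be replaced by a constant. For unrestricted coordination payoffs, our bounds leave the range between $n^{-2/3}$ and $n^{-1/2}$ undecided. The time shift also needs monotonicity and probabilities that do not change over time, so other potential games and adaptive probabilities would require further ideas.

## A Postponed Proofs

### A.1 Proof of Theorem 1

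**Lemma 3 (time shift).** *Let $Y_t=X_t\cup X_{t+1}$, and let $Y$ use the rings $(\alpha_{j+1},\beta_j)$ at each step $j\ge t$. Then $Y_j\supseteq X_j\cup X_{j+1}$ for all $j\ge t$.*

*Proof.* Assume the inclusion for $j$.

If $u\in X_{j+1}$, then $u\in Y_j$. For $u$ to leave $Y$, we would need $u\in\beta_j$ and $u\notin F(Y_j)\supseteq F(X_j)$. This contradicts $u\in X_{j+1}$.

If $u\in X_{j+2}\setminus X_{j+1}$, then $u\in\alpha_{j+1}$ and $u\in F(X_{j+1})\subseteq F(Y_j)$. So $u\in Y_{j+1}$. ∎

Let $T$ be a multiple of $L$, to be chosen later, and put
$$Z=\sum_{j=T}^{2T-1}|X_j|,\qquad Z^+=\sum_{j=T}^{2T-1}|X_j\cup X_{j+1}|,\qquad a_j=p\,|F(X_j)\setminus X_j|.$$
Both sums lie in $[0,nT]$, so each has variance at most $(nT)^2/4$.

For $t<2T$, let $Z_t$ and $Z_t^+$ be the parts of these sums with $j\ge t$. Let $G_t(x)$ be the mean of $Z_t$ for the dynamics started from $x$ at time $t$. By (2), $G_t$ is increasing. Finally, put
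$$\phi_t=E\Big[\sum_{j=\max\{t,T\}}^{2T-1}a_j\,\Big|\,\mathcal F_t\Big],\qquad \sigma_t^2=\operatorname{Var}\big(E[Z^+\mid\mathcal F_{t+1}]\,\big|\,\mathcal F_t\big).$$
Then $E[Z_t^+\mid\mathcal F_t]=G_t(X_t)+\phi_t$ and $\sum_tE[\sigma_t^2]\le(nT)^2$.

**Lemma 4.** *Let $S\subseteq F(X_t)$ be $\mathcal F_t$-measurable, and let $q=p\,|F(X_t)\setminus(X_t\cup S)|$. Then*
$$\phi_t\le E\big[G_t(X_t\cup(S\cap\alpha_t))\mid\mathcal F_t\big]-G_t(X_t)+\sigma_t\sqrt{e^{2q}-1}.$$

*Proof.* Condition on $\mathcal F_t$. Let $A$ be the event that $\alpha_t$ misses $F(X_t)\setminus(X_t\cup S)$. Then $\Pr[A]\ge e^{-2q}$. Since $A\in\mathcal F_{t+1}$, Cauchy–Schwarz gives
$$E[Z_t^+]-E[Z_t^+\mid A]\le\sigma_t\sqrt{1/\Pr[A]-1}.$$
The set $X_t\cup X_{t+1}=X_t\cup(F(X_t)\cap\alpha_t)$ is determined by $\alpha_t$, and the rings used by $Y$ in Lemma 3 are independent of $\alpha_t$. Hence
$$E[Z_t^+\mid\alpha_t]\le G_t(X_t\cup X_{t+1}).$$
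On $A$, the argument of $G_t$ equals $X_t\cup(S\cap\alpha_t)$, and the latter set is independent of $A$. The claim follows. ∎

The next lemma is where plans are used.

**Lemma 5.** *Let $K=16pn\kappa/L$, and let $H_1$ be the event that $a_j>1$ for at least $T/2$ steps $j\in[T,2T)$. Under the hypothesis of Theorem 1,*
$$\Pr[H_1]\le\tfrac18+4e^Kn\sqrt{L/T}.$$

*Proof.* Cut $[0,T)$ into windows of length $L$. For each window, add up the expected squared increments of the Doob martingales of $Z$ and $Z^+$. Choose a window where this sum $v$ is at most $(nT)^2L/T$, and condition on the history up to its start.

*Choosing a time.* Each node $u$ runs its plan from the start of the window. After each of its down-rings, it abandons the plan and starts a new one at the next time. Let $\epsilon^u_{s,t}$ be the resulting numbers, and call $t$ covered if the plan running at time $t$ covers it.

Each node starts at most $1+pL\le2$ plans in expectation. Hence some time $t$ in the window has expected cost at most $2n\kappa/L$, summed over all nodes. Fix this $t$. Let $\mathcal E\in\mathcal F_t$ be the event that the total cost at $t$ is at most $K/p$. By Markov's inequality, $\Pr[\mathcal E]\ge7/8$.

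*Sprinkling.* Start a process $Y$ at the beginning of the window from the same configuration as $X$. It uses the rings of $X$ and some extra up-rings. At step $s<t$, node $u$ receives an extra up-ring with probability $1-(1-p)^{\epsilon^u_{s,t}}$, using fresh independent randomness. We stop adding rings just before the first step that would take $\sum_{u,s}(\epsilon^u_{s,t})^2$ above $K/p$. Always $Y_s\supseteq X_s$, and on $\mathcal E$ we never stop early.

Let $S$ be the set of nodes for which $t$ is a covered on-time. An extra ring occurs only at an on-time, so it makes its node black in $Y$. If it comes from the plan running at time $t$, no down-ring follows before $t$. Thus, given $\mathcal F_t$ and on $\mathcal E$, the set $Y_t$ contains a random subset of $S$ whose members are chosen independently, each with probability at least $p$.

On $\mathcal E$, Lemma 4 applies with $q\le K$. Outside $\mathcal E$ we still have $Y_t\supseteq X_t$. Therefore
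$$E[\phi_t\mathbf 1_{\mathcal E}]\le E[G_t(Y_t)]-E[G_t(X_t)]+e^KE[\sigma_t]. \tag{3}$$

*Change of measure.* Given the joint past, the rings of $Y$ at a step are independent. An up-ring has probability
$$p'=1-(1-p)^{1+\epsilon}\in[p,\,p+p\epsilon],$$
where $\epsilon$ is the value in use. Let $\mathcal L$ be the product, over all nodes and all steps of the window before $t$, of $p'/p$ if the up-ring occurs and $(1-p')/(1-p)$ otherwise. Each factor has conditional mean
$$1+\frac{(p'-p)^2}{p(1-p)}\le e^{2p\epsilon^2}.$$
The stopping rule then gives $E[\mathcal L]\le e^{2K}$.

Under the measure with density $\mathcal L^{-1}$, the process $Y$ has the original law of $X$. With $m=E[G_t(X_t)]$, Cauchy–Schwarz gives
$$E[G_t(Y_t)]-m\le\sqrt{E[\mathcal L]\;E\big[\mathcal L^{-1}(G_t(Y_t)-m)^2\big]}\le e^K\sqrt{\operatorname{Var}G_t(X_t)}.$$

Since $t<T$, we have $G_t(X_t)=E[Z\mid\mathcal F_t]$. Now average (3) over the history before the window. The right side is at most $2e^K\sqrt v$. The left side is at least $\frac T2\Pr[H_1\cap\mathcal E]\ge\frac T2(\Pr[H_1]-\frac18)$. ∎

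*Proof (of Theorem 1).* Let $H_2$ be the event that $0<a_j\le1$ for at least $T/2$ steps $j\in[T,2T)$. Lemma 4 with $S=\emptyset$ gives $\phi_s\le3\sigma_s\sqrt{a_s}$ whenever $a_s\le1$. Hence
$$Q:=\sum_{\substack{T\le s\le t<2T\\0<a_s\le1}}\frac{a_t}{\sqrt{a_s}}\qquad\text{satisfies}\qquad E[Q]\le3\sum_{s=T}^{2T-1}E[\sigma_s]\le3nT^{3/2}.$$

Every nonzero $a_j$ is at least $p$, and $\sum_{i\ge0}2^{-i/4}<7$. So on $H_2$, for some $i\ge0$, at least $2^{-i/4}T/14$ of the counted steps have $a_j\in[2^ip,2^{i+1}p)$. Pairs of these steps give
$$Q\ge\tfrac12\big(2^{-i/4}T/14\big)^2\sqrt{2^{i-1}p}\ge T^2\sqrt p/600.$$
By Markov's inequality, $\Pr[H_2]\le1800\,n/\sqrt{pT}$.

Together with Lemma 5 and $L\le1/p$, this gives $\Pr[H_1\cup H_2]\le1/2$ for some $T=O(n^2e^{2K}/p)$. Outside $H_1\cup H_2$, some $j<2T$ has $a_j=0$, that is, $F(X_j)\subseteq X_j$. This holds from every start, so such a configuration is reached in expected time at most $4T$.

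From such a configuration, $F(X_{j+1})\subseteq F(X_j)\subseteq X_{j+1}\subseteq X_j$. Hence nodes only turn white from then on. Until equilibrium, each step changes some node with probability at least $p$, so at most $n/p$ further steps are needed in expectation. ∎

### A.2 Proof of Lemma 2

Fix the node $u$ and the starting configuration. The *path* of a run is $g=(g_t)_{0\le t<L}$, where $g_t=h_u(X_t)$. The on-times are the times with $g_t\ge0$. For a set $A$ of times, write $M_A=\max_{t\in A}g_t$. We write $A<A'$ if all times in $A$ precede all times in $A'$.

For a sequence $d$, let $\|d\|_t=\sum_{s<t}|d_{s+1}-d_s|$. A path $g$ *dominates* a path $g'$ if $d=g-g'$ satisfies $\|d\|_t\le1.01\,d_t$ for all $t$. Since $d_0=0$, this implies
$$0\le d_s\le1.01\,d_t\qquad(s\le t). \tag{4}$$

**Lemma 6 (merging).** *Let $\mathcal A_1,\mathcal A_2$ be sets of paths, each of probability at least $\xi\ge4000\,\ell\delta$. With probability at least $\xi^4/4$, the path $g$ dominates both some path in $\mathcal A_1$ and some path in $\mathcal A_2$.*

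*Proof.* List the bits $\mathbf 1[v\in\alpha_s]$ and $\mathbf 1[v\notin\beta_s]$ in chronological order, and let $\mathbb P$ be their product law. The run is increasing in every bit.

Generate $\omega^i$ with law $\mathbb P(\cdot\mid\mathcal A_i)$ one bit at a time. Bit $k$ is $\mathbf 1[U_k\le q_k^i]$, where $q_k^i$ is its conditional probability given the earlier bits of $\omega^i$. The $U_k$ are independent uniform variables shared by $i=1,2$. Let $\omega=\omega^1\vee\omega^2$, and let $\mathbb Q$ be its law.

Given the joint past, bit $k$ of $\omega$ is one with probability $\max\{q_k^1,q_k^2\}$. Its relative entropy with respect to $\mathbb P$ is thus at most the sum of those of the two original bits. The chain rule and convexity give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{i=1}^2\mathrm{KL}\big(\mathbb P(\cdot\mid\mathcal A_i)\,\|\,\mathbb P\big)\le2\ln(1/\xi). \tag{5}$$

We next show that the path of $\omega$ dominates that of $\omega^1$ with probability at least $3/4$. Let $X\supseteq X^1$ be the two runs. Give node $v$ weight $w_{uv}$. Let $I_t$ and $O_t$ be the total weights of entries into and exits from $X\setminus X^1$ up to time $t$. The difference $d$ of the two paths satisfies $d_t=I_t-O_t$ and $\|d\|_t\le I_t+O_t$. It therefore suffices that $O_t\le I_t/201$ for all $t$.

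An exit requires an up-ring in $\omega^1$ or a down-ring in $\omega$. A down-ring in $\omega$ is also one in $\omega^1$. So every exit requires a ring of that node in $\omega^1$.

Consider an auxiliary experiment in which $\omega^1$ has law $\mathbb P$. After each of its bits, draw $U_k$ uniformly among the values consistent with that bit, and define $\omega^2$ and $\omega$ as before. Once $\mathcal A_1$ has become impossible, use zeros for $\omega^2$. Conditioned on $\mathcal A_1$, this is the original experiment.

In the auxiliary experiment, the rings of $\omega^1$ at step $s$ are independent of the joint past. The conditional mean of $O_{s+1}-O_s$ is thus at most $2pI_s$. For a power of two $m$, the exits at steps with $I_s\le m$ have expected total weight at most $2p(L-1)m\le2\delta m$. This weight exceeds $m/402$ with probability at most $804\delta$.

If $O_t>I_t/201$ for some $t$, that event occurs for the $m$ with $I_t\in(m/2,m]$. Since $I_t\le W/p$, at most $\ell$ values of $m$ matter. After conditioning on $\mathcal A_1$, the failure probability is at most $804\,\ell\delta/\xi\le1/4$.

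The same argument applies to $\omega^2$. So the event $\mathcal D$ in the statement has $\mathbb Q(\mathcal D)\ge1/2$. Combining (5) with the standard inequality
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal D)\ln(1/\mathbb P(\mathcal D))-\ln2$$
gives $\mathbb P(\mathcal D)\ge\xi^4/4$. ∎

*Proof (of Lemma 2).* Call an event *substantial* if its probability is at least $\ell^{-O(1)}$, with an absolute implied constant that does not depend on $c_0$. We apply Lemma 6 only a bounded number of times in succession, always to substantial events. Since $\ell\ge3$, one large $c_0$ ensures its hypothesis each time, and also ensures that every substantial event below has probability greater than $\delta$.

Suppose that $\Pr[M_R\ge0]>1/2$. We reach a contradiction by finding $t\in R$ for which $\{g_t\ge0\}$ is substantial.

**Step 1: one scale.** Let $\gamma=1/(8\ell)$; we may assume $\delta\le\gamma/10$. For $t\in R$, let $D_t$ be the least integer with $\Pr[g_t\ge-D_t]\ge\gamma$. Then $1\le D_t\le W+1$.

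Group the times according to the dyadic interval $[D,2D)$ that contains $D_t$. There are at most $\ell$ groups. Replacing $R$ by one of them, we have $\Pr[M_R\ge0]\ge4\gamma$ and
$$\Pr[g_t\ge-2D]\ge\gamma,\qquad\Pr[g_t>-D]<\gamma\qquad(t\in R). \tag{6}$$

**Step 2: a partition.** We show that every nonempty $S\subseteq R$ splits into $\ell^{O(1)}$ parts $A$, each having a time $t\in S$ with $t\ge\max A$ such that
$$\{g_t\ge-3D\ \text{ and }\ g_t\ge M_A-D/5\}\quad\text{is substantial.} \tag{7}$$

Let $f(y)=\min\{0,\max\{y,-3D\}\}$. Split $S$ into $O(1/\gamma)$ classes, on each of which $E[f(g_r)]$ varies by at most $\gamma D/20$. It suffices to partition one class. Let $t$ be its last time, and let $\mathcal B=\{g_t\ge-3D\}$.

*Single times.* For $r$ in the class, put $\mathcal B_r=\mathcal B\cap\{g_t\ge g_r-D/10\}$. Outside $\mathcal B_r$ we have $f(g_t)\le f(g_r)$, with a gap of at least $D/10$ if $-2D\le g_r<0$. Therefore
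$$f(g_t)-f(g_r)\le-\tfrac D{10}\mathbf 1[-2D\le g_r<0]+3.1D\,\mathbf 1_{\mathcal B_r}.$$
Taking expectations and using (6) gives $-\gamma/20\le-(\gamma-\delta)/10+3.1\Pr[\mathcal B_r]$. Hence
$$\Pr[\mathcal B_r]\ge\gamma/100. \tag{8}$$

*Sets of times.* Put $\lambda=D/(10\ell)$ and $\zeta=\gamma/(200\ell)$. Call a pair $A_1<A_2$ of nonempty subsets of the class *undecided* if both events
$$\mathcal B\cap\{M_{A_1}>M_{A_2}+\lambda\}\qquad\text{and}\qquad\mathcal B\cap\{M_{A_2}>M_{A_1}+\lambda\}$$
have probability at least $\zeta$.

Suppose that $A$ contains no undecided pair, and split it into an earlier and a later half. One fixed half has its maximum within $\lambda$ of $M_A$ on $\mathcal B$, except on an event of probability less than $\zeta$. Keep that half and repeat. After at most $\ell$ halvings, we obtain $r\in A$ with
$$\Pr\big[\mathcal B\cap\{M_A>g_r+D/10\}\big]\le\gamma/200.$$
Together with (8), this proves (7) for $A$.

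Now scan the class from left to right, repeatedly cutting off the shortest initial segment that contains an undecided pair. Each segment consists of its last time and a set with no undecided pair. Let $k=\lceil2(280\ell/\zeta)^2\rceil=\ell^{O(1)}$. If fewer than $k$ segments are cut, we obtain the required partition into at most $2k$ parts.

*There cannot be $k$ segments.* Otherwise there are undecided pairs with $A_1<A_1'<\dots<A_k<A_k'$. Put $\chi_i=M_{A_i'}-M_{A_i}$. For any two paths, $|\chi_i(g)-\chi_i(g')|$ is at most the oscillation of $g-g'$ on $[\min A_i,\max A_i']$. These intervals are disjoint. So for any choice of signs, $\psi=\sum_i\pm\chi_i$ satisfies
$$|\psi(g)-\psi(g')|\le\|g-g'\|_t. \tag{9}$$

Take independent paths $g$ and $g'$. For each $i$, with probability at least $\zeta^2$, both lie in $\mathcal B$ and $|\chi_i(g)-\chi_i(g')|\ge\lambda$. Hence, with probability at least $\zeta^2/2$, this holds for at least $k\zeta^2/2$ indices.

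For such a pair, choose the signs independently and uniformly. The fourth moment of a randomly signed sum is at most three times the square of its second moment. By the Paley–Zygmund inequality, with probability at least $3/16$,
$$|\psi(g)-\psi(g')|\ge\tfrac12\lambda\sqrt{k\zeta^2/2}\ge14D.$$
We can thus fix signs such that, with probability at least $3\zeta^2/32$, both paths lie in $\mathcal B$ and their $\psi$-values differ by at least $14D$.

Consider a median of $\psi$ conditioned on $\mathcal B$. A substantial subset of $\mathcal B$ lies at distance at least $7D$ from it on one side. The closed half on the other side has probability at least $\gamma/2$. Apply Lemma 6 to these two subsets. With substantial probability, $g$ dominates two paths $g^1,g^2\in\mathcal B$ with $|\psi(g^1)-\psi(g^2)|\ge7D$. By (9),
$$7D\le\|g-g^1\|_t+\|g-g^2\|_t\le2.02\,(g_t+3D).$$
This forces $g_t>0$ with substantial probability, a contradiction. Step 2 is proved.

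**Step 3: from a maximum to a fixed time.** Let $S\subseteq R$, and suppose that $\{M_S\ge y\}$ is substantial. We show that $\{g_t\ge y/1.01-D/4\}$ is substantial for some $t\in S$.

For some part $A$ from Step 2, the event $\{M_A\ge y\}$ is substantial. Apply Lemma 6 to this event and to (7). With substantial probability, $g_r\ge y$ for some $r\in A$, and $g$ dominates a path $g'$ from the event in (7). By (4),
$$g_t\ge g'_t+\frac{g_r-g'_r}{1.01}\ge\frac{g'_t}{101}+\frac{y-D/5}{1.01}\ge\frac y{1.01}-\frac D4.$$

**Step 4: adding two rises.** Let $R'$ be the shortest initial segment of $R$ with $\Pr[M_{R'}\ge0]\ge\gamma$. This probability is at most $\gamma+\delta\le2\gamma$. Hence $R''=R\setminus R'$ satisfies $\Pr[M_{R''}\ge0]\ge2\gamma$.

Step 3, with $S=R'$ and $y=0$, gives $s\in R'$ for which $\{g_s\ge-D/4\}$ is substantial. By (6), the event $\{g_s\le-D,\ M_{R''}\ge0\}$ has probability at least $\gamma$. Apply Lemma 6 to these two events.

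With substantial probability, $g$ dominates a path from the second event and exceeds it by at least $3D/4$ at time $s$. By (4), it exceeds that path by at least $0.7D$ at all later times. So $\{M_{R''}\ge0.7D\}$ is substantial.

Finally, apply Step 3 with $S=R''$ and $y=0.7D$. Since $0.7/1.01>1/4$, it gives $t\in R''$ for which $\{g_t\ge0\}$ is substantial. This is the desired contradiction. ∎
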